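# General Losses and Optimal Exponents in Universal and Uniform Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Høgsgaard, Rebeschini and Wegel proved that, for squared loss and finite dictionaries, one algorithm can be minimax optimal at every confidence level and have zero excess risk outside an exponentially unlikely event. We extend this compatibility to every bounded loss and study how large the exponent can be. Any algorithm with a uniform bound $\Phi(\log(M/\delta)/n)$, under a mild regularity condition on $\Phi$, can be converted into one with exponential rates. When the optimum is unique, the new algorithm keeps a $1-\varepsilon$ fraction of the exact exponent of empirical risk minimization. Its uniform bound grows by a factor $O(1/\varepsilon)$, and this order is necessary. For squared loss with nondegenerate noise and a unique optimum, we determine the best exponent up to a factor depending only on the noise level. It is the squared distance from the regression function to the *second* closest dictionary element. A minimax optimal algorithm attains it, whereas $Q$-aggregation can miss it by an unbounded factor. The construction extends to countable dictionaries, where it gives exponential rates whenever the regression function is not an accumulation point of the dictionary.

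**Contents.** 1 Introduction · 2 Finite Hypothesis Spaces and General Losses · 3 Countable Hypothesis Spaces and Squared Loss · 4 Conclusion · Appendices A–C

## 1 Introduction

In *model selection aggregation*, a learner receives a dictionary $\mathcal F=\{f_1,f_2,\dots\}$ and a sample $S=(X_i,Y_i)_{i=1}^n\sim P^n$. It returns a predictor $\hat f$, not necessarily in $\mathcal F$, and is judged by the excess risk

$$\mathcal E_P(\hat f)=\mathcal R_P(\hat f)-\inf_{f\in\mathcal F}\mathcal R_P(f),\qquad \mathcal R_P(f)=\mathbb E_P\,\ell(f(X),Y).$$

For squared loss on $[0,1]$ and $|\mathcal F|=M$, there are two standard benchmarks. The *uniform* one, called minimax optimality along the tail, asks for an absolute constant $C$ such that

$$\forall P,n,\delta:\qquad \mathbb P\Big(\mathcal E_P(\hat f)>C\,\frac{\log(M/\delta)}{n}\Big)\le\delta.\tag{1}$$

The *universal* one, called zero excess risk with exponential probability, asks that

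$$\forall P\ \ \exists c_P,C_P>0\ \ \forall n:\qquad \mathbb P\big(\mathcal E_P(\hat f)>0\big)\le C_Pe^{-c_Pn}.\tag{2}$$

Empirical risk minimization (ERM) satisfies (2) but not (1). The star estimator satisfies (1) but not (2). The main theorem of Høgsgaard, Rebeschini and Wegel [11, Theorem 5] shows that $Q$-aggregation, which was known to satisfy (1), also satisfies (2).

Their proof uses the quadratic structure of the loss, and they leave other losses open. The exponent $c_P$ it produces carries a factor $M^{-2}$ and depends on margins in an auxiliary optimization problem. It therefore does not tell us how much of the exponent is lost by insisting on (1).

> **Question:** *For which losses, and with which exponents, are exponential rates compatible with uniform guarantees?*

We show that compatibility requires no structure of the loss beyond boundedness. For squared loss, we show that the uniform guarantee does cost part of the exponent, even for two functions, and we determine the order of this cost.

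### 1.1 Definitions and Preliminaries

Throughout, $\ell$ is a measurable loss with values in $[0,1]$, and $\ell_f(x,y)=\ell(f(x),y)$. Dictionaries have at least two elements. Algorithms are deterministic and jointly measurable in the sample and the test point.

"Squared loss" always means that responses and predictions lie in $[0,1]$. In that case we write $m(x)=\mathbb E[Y\mid X=x]$ and $\|\cdot\|$ for the $L^2(P_X)$ norm, so that $\mathcal R_P(g)-\mathcal R_P(m)=\|g-m\|^2$. We write $\mathrm{kl}$ for the binary relative entropy, and repeatedly use $\mathrm{KL}\le\chi^2$.

**Uniform Learning.** A *rate function* is a map $\Phi:(0,\infty)\to(0,\infty)$ such that $\Phi(u)/u$ is nonincreasing and at least $1$. Examples are $Cu$ and $C(u^\alpha+u)$, with $C\ge1$ and $0<\alpha<1$.

**Definition 1 (Uniform rate).** An algorithm $\mathcal A$ has *uniform rate* $\Phi$ on a dictionary of size $M$ if

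$$\forall P,n,\ \forall u>0:\qquad P^n\big(\mathcal E_P(\mathcal A(S))>\Phi(u)\big)\le Me^{-nu}.$$

Equivalently, its excess risk is at most $\Phi(\log(M/\delta)/n)$ with probability at least $1-\delta$. Thus (1) is the case $\Phi(u)=Cu$. A bound known only for $\delta<c$ extends to all $\delta$ at the cost of a constant factor, by applying it at level $c\delta$.

We use one result from the aggregation literature, in the form restated in [11].

**Fact (Lecué and Rigollet [13, Theorem A]).** *For squared loss, there is an absolute constant $\beta\ge1$ with the following property. For every finite dictionary, positive prior $\pi$, distribution $P$, and $\delta\in(0,1)$, the $Q$-aggregation estimator $\hat f_Q$, which does not depend on $\delta$, satisfies with probability at least $1-\delta$*

$$\mathcal R_P(\hat f_Q)\le\min_k\Big\{\mathcal R_P(f_k)+\frac{\beta\log(1/\pi_k)}n\Big\}+\frac{2\beta\log(1/\delta)}n.\tag{3}$$

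With a uniform prior, $\hat f_Q$ therefore has uniform rate $2\beta u$.

**Universal Learning.** For events $B_n$, let $\operatorname{ex}_P(B_n)=\liminf_n-\frac1n\log P^n(B_n)$. The exponent of a finite union is the smallest of the individual exponents.

**Definition 2 (Exponent and consistency).** For a fixed dictionary, the *exponent* of $\mathcal A$ at $P$ is

$$e_{\mathcal A}(P)=\operatorname{ex}_P\big(\{\mathcal E_P(\mathcal A(S))>0\}\big).$$

The algorithm is *consistent* if $Q^n(\mathcal E_Q(\mathcal A(S))>t)\to0$ for every distribution $Q$ and every $t>0$.

Guarantee (2) says exactly that $e_{\mathcal A}(P)>0$ for all $P$. Our impossibility results use the classical change of measure of Stein and Bahadur [2], proved in Appendix A for completeness.

**Lemma 1.** *If $Q^n(B_n)$ does not tend to $0$, then $\operatorname{ex}_P(B_n)\le\mathrm{KL}(Q\|P)$.*

### 1.2 Summary of Main Results

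Section 2 treats finite dictionaries. Let $I=I(P,\mathcal F)$ be the exact exponent of ERM when the optimum is unique; see (4).

**Theorem (Consequence of Theorems 1 and 2).** *Fix any bounded loss, any finite dictionary, and $\varepsilon\in(0,1)$. If some algorithm has uniform rate $\Phi$, then there is an algorithm with uniform rate $600\,\Phi/\varepsilon$ that satisfies (2). When the optimum is unique, its excess risk is positive with probability at most $3Me^{-(1-\varepsilon)nI}$. The order $1/\varepsilon$ cannot be improved for squared loss.*

For squared loss, this recovers the existence theorem of [11] with an explicit exponent. Section 3 shows that much larger exponents are possible under misspecification. Let $\Gamma$ be the second smallest of the numbers $\|f_k-m\|^2$; see (7).

**Theorem (Consequence of Theorems 3 and 4).** *For squared loss and countable dictionaries, there is an algorithm that satisfies an oracle inequality of the form (3) and has exponent at least $\Gamma/1000$ at every $P$. At every $P$ with noise level $\kappa$ and a unique optimum, every consistent algorithm has exponent at most $\Gamma/\kappa$.*

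A parameter $\theta>0$ lets the same construction also achieve a positive exponent whenever $m$ is not an accumulation point of $\mathcal F$. The bound $\Gamma/1000$ is then guaranteed when $\Gamma\ge\theta$, and some such restriction is necessary (Proposition 3). Table 1 compares the guarantees.

| Algorithm | Loss | Dictionary | Uniform guarantee | Exponent |
|---|---|---|---|---|
| ERM | bounded | finite | fails (1) | $I$, for a unique optimum |
| $Q$-aggregation [11] | squared | finite | (1) | positive, but can be $\ll\Gamma$ (Prop. 2) |
| Algorithm 1 | bounded | finite | $600\,\Phi/\varepsilon$ | positive, and $\ge(1-\varepsilon)I$ |
| Algorithm 2 | squared | countable | (3), up to constants | $\ge\Gamma/1000$ if $\Gamma\ge\theta$ |

*Table 1: Uniform guarantees and exponents.*

### 1.3 Related Work and Background

**Model Selection Aggregation.** The optimal rate for squared loss is due to Tsybakov [15]. It is attained in deviation by the star estimator [1], $Q$-aggregation [7, 13], and sequential methods [16, 18]. The method of [16] also covers bounded exp-concave losses. The local bounds of [14] adapt to risk gaps, but are oracle inequalities with a positive remainder. Our first algorithm uses a test reminiscent of the pruning step of [12]. Its threshold, however, does not depend on $n$ or $\delta$.

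**Universal Learning and Error Exponents.** Universal rates were formalized in [6] and characterized for agnostic classification in [9]. The closest work is [11]. For countable dictionaries, it proves nearly exponential rates when the infimum risk is attained, and it exhibits families of distributions on which exponential and minimax rates conflict. Hendel and Feder [10] study the exponent of ERM in classification at a fixed positive excess risk. A different conflict between pointwise and minimax behavior, involving consistent model identification, is due to Yang [19].

**Selection by Tests.** Our second algorithm selects a predictor through penalized pairwise tests. This principle underlies Birgé's T-estimators [5] and the $\rho$-estimators of [3]. The test statistics are standard betting products [17]. Choosing the best-supported answer among several correct ones also appears in sequential pure exploration [8].

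## 2 Finite Hypothesis Spaces and General Losses

In this section $|\mathcal F|=M<\infty$, and $f^\star$ denotes a risk minimizer in $\mathcal F$. Two predictors are *equivalent* if their losses agree $P$-almost surely.

### 2.1 Warm-up: The Exponent of Empirical Risk Minimization

For a bounded random variable $W$, let $I(W)=-\log\inf_{\lambda\ge0}\mathbb Ee^{-\lambda W}$. Define

$$I(P,\mathcal F)=\min\{I(\ell_f-\ell_{f^\star}):f\in\mathcal F\text{ is not equivalent to }f^\star\},\tag{4}$$

with $\min\emptyset=\infty$. This number is positive exactly when the optimum is unique up to equivalence. In that case, Cramér's theorem shows that it is the exact exponent of the event that a suboptimal element minimizes the empirical risk. Even with ties, Chernoff's bound shows that ERM has a positive exponent.

In well-specified regression, (4) typically cannot be beaten.

**Proposition 1.** *For squared loss, suppose that $f^\star=m$ almost surely, and that $P(\ell_f<\ell_{f^\star})>0$ for every $f\in\mathcal F$ not equivalent to $f^\star$. Then every consistent algorithm has $e_{\mathcal A}(P)\le I(P,\mathcal F)$.*

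*Proof.* Fix such an $f$ and let $W=\ell_f-\ell_{f^\star}$. The function $Z(\lambda)=\mathbb Ee^{-\lambda W}$ is strictly convex and has a minimizer $\lambda_\star\in(0,\infty)$. For $\lambda>\lambda_\star$, define $dQ=e^{-\lambda W}dP/Z(\lambda)$. Then $\mathbb E_QW<0$, so $\mathcal E_Q(f^\star)>0$.

Any $g$ with $\mathcal E_P(g)\le0$ equals $f^\star$ almost surely under both $P$ and $Q$. Consistency therefore gives $Q^n(\mathcal E_P(\mathcal A(S))>0)\to1$. By Lemma 1,

$$e_{\mathcal A}(P)\le\mathrm{KL}(Q\|P)=-\lambda\,\mathbb E_QW-\log Z(\lambda).$$

The right side tends to $I(W)$ as $\lambda\downarrow\lambda_\star$. ∎

### 2.2 Tested Empirical Risk Minimization

For $g,f\in\mathcal F$, write

$$\hat\Delta(g,f)=\frac1n\sum_{i=1}^n(\ell_f-\ell_g)(X_i,Y_i),\qquad \hat v(g,f)=\frac1n\sum_{i=1}^n(\ell_f-\ell_g)^2(X_i,Y_i).$$

Given a rate function $\Phi$ and $\varepsilon\in(0,1)$, set

$$\tau=\frac{\varepsilon}{150},\qquad \eta(u)=\frac{\tau u}{\Phi(u)},\qquad \psi(v)=\sup_{u>0}\Big\{\eta(u)\,v-\frac{u}{\eta(u)}\Big\}.\tag{5}$$

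The function $\eta$ is nondecreasing and at most $\tau$. For $\Phi(u)=Cu$, the threshold is simply $\psi(v)=\tau v/C$.

> **Algorithm 1 (Tested ERM).** Input: $S$, $\mathcal F$, $\varepsilon$, $\Phi$, and an algorithm $\mathcal A$.
> 1. Compute an empirical risk minimizer $\hat g\in\mathcal F$.
> 2. If $\hat\Delta(\hat g,f)\ge\psi(\hat v(\hat g,f))$ for all $f\in\mathcal F$, return $\hat g$.
> 3. Otherwise, return $\mathcal A(S)$.

**Theorem 1.** *Let $\ell$ be any loss with values in $[0,1]$, and let $\mathcal A$ have uniform rate $\Phi$ on $\mathcal F$. Then Algorithm 1, with output $\hat f$, has the following properties.*

1. *It has uniform rate $600\,\Phi/\varepsilon$.*
2. *Its exponent is positive at every $P$.*
3. *For every $P$ and $n$,*
$$P^n\big(\mathcal E_P(\hat f)>0\big)\le3M\exp\big(-(1-\varepsilon)\,n\,I(P,\mathcal F)\big).$$

No convexity, smoothness, or assumption on the form of $\mathcal A$ is needed. In particular, the theorem applies to the star estimator and to Bernstein online aggregation, both of which fail (2) by [11]. The proof is in Appendix B.

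**Proof Outline.** Fix $f\in\mathcal F$, and let $W=\ell_f-\ell_{f^\star}$ have mean $\Delta$ and variance $\sigma^2$. We distinguish two cases according to whether

$$\sigma\sqrt u\le2\Delta+4\Phi(u).\tag{6}$$

For $\Phi(u)=Cu$, requiring (6) for all $u$ is the Bernstein-type condition $\sigma^2\le32C\Delta$; compare [4]. When (6) holds, we show that the test accepts $f^\star$ with nearly the full exponent of ERM. When it fails, the next lemma shows that the uniform guarantee by itself forces $\mathcal A$ to beat the dictionary.

**Lemma 2.** *Let $\mathcal A$ have uniform rate $\Phi$. If (6) fails for some optimal $f^\star$, some $f\in\mathcal F$, and some $u>0$, then for all $n$,*

$$P^n\big(\mathcal E_P(\mathcal A(S))\ge0\big)\le2\sqrt M\,e^{-nu/4}.$$

*Proof.* Since $\Phi(u)\ge u$, failure of (6) implies $\sigma>4\sqrt u$. Set $t=\sqrt u/(2\sigma)<1/8$, so that $t\sigma^2>\Delta+2\Phi(u)$. Define the probability measures

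$$dP_\pm=\big(1\pm t(W-\Delta)\big)\,dP.$$

Their average is $P$. From $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we obtain

$$\mathbb E_{P_\pm}\Big(\frac{dP}{dP_\pm}\Big)^2=\mathbb E_P\frac1{1\pm t(W-\Delta)}\le1+2t^2\sigma^2\le e^{u/2}.$$

Let $B_\pm=\{S:\mathcal E_{P_\pm}(\mathcal A(S))>\Phi(u)\}$. Cauchy–Schwarz and the uniform rate give

$$P^n(B_\pm)\le\big(P_\pm^n(B_\pm)\,e^{nu/2}\big)^{1/2}\le\sqrt M\,e^{-nu/4}.$$

Outside $B_+\cup B_-$, compare $g=\mathcal A(S)$ with $f^\star$ under $P_+$ and with $f$ under $P_-$:

$$\begin{aligned}\mathcal R_P(g)&=\tfrac12\mathcal R_{P_+}(g)+\tfrac12\mathcal R_{P_-}(g)\\&\le\tfrac12\mathcal R_{P_+}(f^\star)+\tfrac12\mathcal R_{P_-}(f)+\Phi(u)\\&=\mathcal R_P(f^\star)+\tfrac12(\Delta-t\sigma^2)+\Phi(u)<\mathcal R_P(f^\star).\end{aligned}$$

A union bound concludes the proof. ∎

### 2.3 An Impossibility Result

The factor $1/\varepsilon$ in Theorem 1 reflects a real trade-off.

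**Theorem 2.** *For squared loss, let $\mathcal F$ consist of the constants $1/2$ and $1$. Under $P$, let $X=x_0$ be deterministic and $Y\sim\mathrm{Bernoulli}(1/2)$. Every algorithm with uniform rate $\Phi(u)=Cu$, where $C\ge1$, satisfies*

$$e_{\mathcal A}(P)\le\Big(1-\frac1{7C}\Big)I(P,\mathcal F).$$

*Proof.* For binary $Y$, the loss of $1$ minus the loss of $1/2$ is $3/4-Y$. Hence $I(P,\mathcal F)=\mathrm{kl}(3/4,1/2)$.

Let $s=1/(28C)$, and let $Q_\pm$ have $X=x_0$ and $Y\sim\mathrm{Bernoulli}(3/4\pm s)$. Consider $B_n=\{\mathcal A(S)(x_0)=1/2\}$. Under $Q_+$, the constant $1/2$ has excess risk $s$, so the uniform rate gives $\operatorname{ex}_{Q_+}(B_n)\ge s/C=28s^2$. On the other hand,

$$\mathrm{KL}(Q_-\|Q_+)\le\frac{4s^2}{(3/4+s)(1/4-s)}\le25s^2.$$

Lemma 1 therefore forces $Q_-^n(B_n)\to0$. On $B_n^c$, the excess risk under $P$ is positive. A second application of Lemma 1 and convexity of $\mathrm{kl}(\cdot,1/2)$ give

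$$e_{\mathcal A}(P)\le\mathrm{kl}(3/4-s,1/2)\le(1-4s)\,\mathrm{kl}(3/4,1/2).\qquad∎$$

Apply Theorem 1 with $\mathcal A=\hat f_Q$ and compare with Theorem 2. For squared loss, the smallest constant in (1) compatible with exponent $(1-\varepsilon)I$ at all distributions is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

## 3 Countable Hypothesis Spaces and Squared Loss

We now consider squared loss and $\mathcal F=\{f_k:k\in K\}$, where $K=\{1,\dots,M\}$ or $K=\mathbb N$. Define

$$a_k=\|f_k-m\|^2,\qquad \Gamma=\Gamma(P,\mathcal F)=\inf_{j\ne k}\max\{a_j,a_k\}.\tag{7}$$

For a finite dictionary, $\Gamma$ is the gap between the two smallest risks *plus* the approximation error of the dictionary. It can therefore be large even when the gap is tiny.

### 3.1 The Maximal-Evidence Estimator

Assume that the $\sigma$-algebra on $\mathcal X$ is countably generated, as is the Borel $\sigma$-algebra of any separable metric space. Enumerate as $h_1,h_2,\dots$ the simple functions with values in $\mathbb Q\cap[0,1]$ on a countable generating algebra. For every $P$, they approximate $m$ arbitrarily well in $L^2(P_X)$.

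Fix a positive prior on $K$, and order the dictionary so that $\pi_1\ge\pi_2\ge\cdots$. We use the following terms.

- The *candidates* are the $f_j$, with weights $w(f_j)=\pi_j$, and the $h_i$, with weights $w(h_i)=2^{-i}$. Candidates with different labels count as different, even if they coincide as functions.
- Two dictionary candidates $f_j,f_k$ with $j\ne k$ are *twins* if they agree at $X_1,\dots,X_n$.
- Every $h_i$ is *eligible*. The candidate $f_j$ is eligible if it has no twin of smaller index.

The evidence for a candidate $g$ against $f_k$ is

$$T_k(g)=\sum_{i=1}^n\log\Big(1+\frac{(\ell_{f_k}-\ell_g)(X_i,Y_i)}{40}\Big)+\log\frac{w(g)}{\pi_k}.$$

For a parameter $\theta\in[0,1]$, the score of $g$ is

$$T(g)=\inf_{k:\,f_k\ne g}\Big\{T_k(g)+\frac{n\theta}{1000}\,\mathbf 1\{g\text{ is a twin of }f_k\}\Big\}.$$

> **Algorithm 2 (Maximal evidence).** Input: $S$, $\mathcal F$, $\pi$, $\theta$.
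> 1. If an eligible candidate has nonnegative score, return an eligible candidate of largest score, breaking ties in a fixed order.
> 2. Otherwise, return $\hat f_Q$ for the finite dictionary $\{f_1\}\cup\{f_k:\pi_k\ge e^{-n}\}$, with the renormalized prior.

Using $k\in\{1,2\}$ in the infimum gives $T(g)\le n+\log(w(g)/\pi_2)$. Only finitely many scores are therefore nonnegative, and the maximum in step 1 exists.

**Theorem 3.** *There is an absolute constant $C$ such that, for every countable $\mathcal F$, every $\pi$ and $\theta$, and every $P$, Algorithm 2 satisfies the following.*

1. *For all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R_P(\hat f)\le\min_k\Big\{\mathcal R_P(f_k)+\frac Cn\log\frac4{\pi_k\delta}\Big\}.$$
2. *Its exponent is at least $\Gamma/1000$ if $\Gamma\ge\theta$. The same bound holds if any two dictionary elements with different risks disagree with probability at least $\Gamma$.*
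3. *If $\theta>0$ and $m$ is not an accumulation point of $\mathcal F$ in $L^2(P_X)$, its exponent is positive.*

For a finite dictionary with uniform prior and $\theta>0$, parts 1 and 3 give (1) and (2). Part 2 applies to every $P$ if $\theta=0$, or if distinct dictionary elements differ at every point. The proof is in Appendix C.

**Proof Outline.** A candidate with positive excess risk is exponentially unlikely to collect much evidence against a nearly optimal $f_k$. It therefore suffices to find one candidate with score of order $n\Gamma$. If some $a_j$ is much smaller than $\Gamma$, then $f_j$ is such a candidate. Otherwise every dictionary element is far from $m$, and a fixed $h_i$ close to $m$ is one. The weight of that candidate affects the prefactor but not the exponent.

### 3.2 Tightness of Theorem 3

A converse needs some noise: if $Y=f_1(X)$ and all other elements differ from $f_1$ everywhere, then ERM never errs.

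**Definition 3.** For $\kappa>0$, a distribution $P$ is *$\kappa$-noisy* for $\mathcal F$ if, for every $f\in\mathcal F$, there is a distribution $Q$ with $Q_X=P_X$, regression function $f$, and $\mathrm{KL}(Q\|P)\le\|f-m\|^2/\kappa$.

**Example 1.** Suppose that $\operatorname{Var}(Y\mid X)\ge\kappa$ almost surely, and consider

$$\frac{dQ}{dP}=1+\frac{(f(X)-m(X))(Y-m(X))}{\operatorname{Var}(Y\mid X)}.$$

This density is nonnegative if $Y$ is binary, since it then equals $f/m$ or $(1-f)/(1-m)$. For general $Y$, it is nonnegative if $|f-m|\le\kappa$. It preserves $P_X$, changes the regression function to $f$, and gives $\chi^2(Q\|P)\le\|f-m\|^2/\kappa$. In particular, binary responses with conditional variance at least $\kappa$ are $\kappa$-noisy for every dictionary.

**Theorem 4.** *Let $\mathcal A$ be consistent and let $P$ be $\kappa$-noisy for $\mathcal F$. Then*

$$e_{\mathcal A}(P)\le\kappa^{-1}\inf\{a_k:\mathcal E_P(f_k)>0\}.$$

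*In particular, $e_{\mathcal A}(P)\le\Gamma/\kappa$ if at most one element of $\mathcal F$ is optimal, and $e_{\mathcal A}(P)=0$ if $m$ is an accumulation point of $\mathcal F$.*

*Proof.* Put $a_\star=\inf_ja_j$ and fix $k$ with $a_k>a_\star$. Let $Q$ be given by Definition 3 for $f_k$. Since $\mathcal E_Q(g)=\|g-f_k\|^2$, consistency implies that

$$B_n=\big\{\|\mathcal A(S)-f_k\|<\sqrt{a_k}-\sqrt{a_\star}\big\}$$

has $Q^n(B_n)\to1$. On $B_n$, the triangle inequality gives $\|\mathcal A(S)-m\|^2>a_\star$, so the excess risk under $P$ is positive. Lemma 1 yields $e_{\mathcal A}(P)\le a_k/\kappa$.

The infimum over these $k$ equals $\Gamma$ when at most one element is optimal. It equals $0$ when $m$ is an accumulation point. ∎

This converse holds at each individual distribution, and against algorithms with no uniform guarantee at all. Wherever both bounds apply, no consistent algorithm improves on the exponent of Algorithm 2 by more than a factor $1000/\kappa$.

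**Corollary 1.** *Let $P$ be $\kappa$-noisy for a countable dictionary $\mathcal F$. Some consistent algorithm has a positive exponent at $P$ if and only if $m$ is not an accumulation point of $\mathcal F$. Algorithm 2 with any $\theta>0$ has a positive exponent at all such distributions.*

*Proof.* Part 1 of Theorem 3 implies that Algorithm 2 is consistent. Combine part 3 with Theorem 4. ∎

*Remark 1.* This does not conflict with the impossibility result [11, Theorem 11]. The base distribution there has a regression function that is an accumulation point of the dictionary. Moreover, for infinite dictionaries our uniform guarantee is a prior-weighted oracle inequality, rather than a minimax rate over a prescribed family.

### 3.3 Two Structural Results

Algorithm 2 may leave the linear span of the dictionary. This is necessary for the exponent $\Gamma$, already with two functions.

**Proposition 2.** *Let $\mathcal F=\{1/2,\,1/2+d\}$ with $0<d\le1/4$. Let $X$ be uniform on $\{0,1\}$, and let $Y$ be binary with $m(0)=1/4$ and $m(1)=3/4$. Algorithm 2 has exponent at least $1/16000$. Every consistent algorithm with outputs in the span of $\mathcal F$, including ERM and $Q$-aggregation, has exponent at most $16d^2/3$.*

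*Proof.* Here $\Gamma=1/16+d^2$ and the two functions differ everywhere, so Theorem 3 gives the first claim.

The span consists of constants, and a constant $c$ has $\mathcal E_P(c)=(c-1/2)^2$. Let $Q$ have the same design and binary responses with regression function $m+d$. Then $\mathcal E_Q(1/2)=d^2$, so the output differs from $1/2$ with $Q^n$-probability tending to one. Lemma 1 bounds the exponent by $\mathrm{KL}(Q\|P)\le16d^2/3$. ∎

Next, parts 2 and 3 of Theorem 3 cannot both hold without a restriction such as $\Gamma\ge\theta$.

**Proposition 3.** *On $\mathcal X=\{0,1\}$, let $f_1(0)=f_2(0)=1/2$, $f_1(1)=1/4$ and $f_2(1)=3/4$. If $\mathcal A$ satisfies (2) for this dictionary, then $\inf_Pe_{\mathcal A}(P)/\Gamma(P,\mathcal F)=0$, where $P$ ranges over the $3/16$-noisy distributions with a unique optimum.*

*Proof.* Let $P_b$ have $X=0$ and $Y\sim\mathrm{Bernoulli}(1/2+b)$, and put $B_n=\{\mathcal A(S)(0)\ne1/2\}$. By (2), $\operatorname{ex}_{P_0}(B_n)>0$. Lemma 1 then gives $P_b^n(B_n)\to0$ for some $b\in(0,1/4]$.

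For $t\in(0,1)$ and $j\in\{1,2\}$, let

$$P_{t,j}=(1-t)P_b+t\,\big(\delta_1\otimes\mathrm{Bernoulli}(f_j(1))\big).$$

This distribution is $3/16$-noisy, has the unique optimum $f_j$, and has $\Gamma=(1-t)b^2+t/4\ge b^2$.

On samples with all $X_i=0$, both product measures equal $(1-t)^nP_b^n$. On such a sample outside $B_n$, the excess risk under $P_{t,j}$ is $t(\mathcal A(S)(1)-f_j(1))^2$, which is positive for at least one $j$. The two failure probabilities thus sum to at least $(1-t)^n(1-o(1))$. Hence $\min_je_{\mathcal A}(P_{t,j})\le-\log(1-t)$. Let $t\to0$. ∎

## 4 Conclusion

For finite dictionaries, exponential rates are compatible with any attainable uniform rate in the sense of Definition 1, under any bounded loss. Keeping all but an $\varepsilon$ fraction of the exponent of ERM costs a factor of order $1/\varepsilon$ in the uniform bound. For squared loss with noise and a unique optimum, the best exponent is governed by the second smallest approximation error, and reaching it can require predictors outside the span of the dictionary.

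Several questions remain. We have not optimized numerical constants, and Theorems 3 and 4 leave the sharp dependence on the noise level open. Algorithm 2 is not computationally efficient. Finally, we do not know the analogue of $\Gamma$ for general losses.

## A Proof of the Preliminary Lemma

*Proof of Lemma 1.* We may assume that $D=\mathrm{KL}(Q\|P)<\infty$. For $s>0$, the law of large numbers shows that $C_n=\{\log(dQ^n/dP^n)\le n(D+s)\}$ has $Q^n(C_n)\to1$. Moreover,

$$P^n(B_n)\ge e^{-n(D+s)}Q^n(B_n\cap C_n).$$

The last factor is bounded away from zero along a subsequence, so $\operatorname{ex}_P(B_n)\le D+s$. Let $s\to0$. ∎

## B Proof of Theorem 1

### B.1 Two Lemmas on the Test

In this subsection, $W,W_1,\dots,W_n$ are i.i.d. with values in $[-1,1]$. Write $\Delta=\mathbb EW$, $\sigma^2=\operatorname{Var}W$ and $v=\mathbb EW^2$. Let $\hat\Delta$ and $\hat v$ be the empirical means of $W_i$ and $W_i^2$.

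Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{W^2}\le e^{2v}$. Markov's inequality gives

$$\mathbb P(\hat v>2v+x)\le e^{-nx}.\tag{8}$$

We also record a consequence of (5):

$$\eta(u)\hat v-\frac u{\eta(u)}\le0\quad\Longleftrightarrow\quad\tau^2u\,\hat v\le\Phi(u)^2.\tag{9}$$

The first lemma shows that a small quadratic correction changes the Chernoff exponent only slightly.

**Lemma 3.** *Suppose that $\Delta>0$ and $I(W)<\infty$. For every $\eta\in[0,1/2]$,*

$$\mathbb P(\hat\Delta\le\eta\hat v)\le\exp\big(-n[(1-2\eta)I(W)-\eta\Delta]\big).$$

*Proof.* The function $Z(\lambda)=\mathbb Ee^{-\lambda W}$ is convex, with $Z(0)=1$ and $Z'(0)<0$. On the interval $\{\lambda\ge0:Z'(\lambda)\le0\}$, it is at most $1$ and has infimum $e^{-I(W)}$. Fix $\lambda$ in this interval, and define

$$D=\frac{e^{-\lambda W}}{Z(\lambda)},\qquad t=\frac{1-\eta W}{1+\eta}\in[1-2\eta,1].$$

Then $\mathbb ED=1$ and $\mathbb E[WD]=-Z'(\lambda)/Z(\lambda)\ge0$. Because $0\le t\le1$, Bernoulli's inequality gives

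$$e^{-\lambda tW}=Z(\lambda)^tD^t\le Z(\lambda)^{1-2\eta}\big(1+t(D-1)\big).$$

Furthermore,

$$\mathbb E[t(D-1)]=\frac{\eta\,(\Delta-\mathbb E[WD])}{1+\eta}\le\eta\Delta.$$

Thus $\mathbb Ee^{-\lambda tW}\le Z(\lambda)^{1-2\eta}e^{\eta\Delta}$. The event $\hat\Delta\le\eta\hat v$ says that a sum of $n$ independent copies of $tW$ is nonpositive. Apply Markov's inequality and take the infimum over $\lambda$. ∎

**Lemma 4.** *Suppose that $\Delta>0$ and that (6) holds for all real $u\ge144\,I(W)$. Then*

$$\mathbb P\big(\hat\Delta\le\max\{0,\psi(\hat v)\}\big)\le2e^{-(1-\varepsilon)nI(W)}.$$

*Proof.* Write $I=I(W)$. If $I=\infty$, then $W>0$ almost surely, since $\mathbb Ee^{-\lambda W}\ge\mathbb P(W\le0)$. In that case $\hat\Delta\ge\hat v>\tau\hat v\ge\max\{0,\psi(\hat v)\}$ almost surely. Now assume $I<\infty$, and put $u_1=144I>0$.

*Step 1: $\Phi(u)\ge\Delta$ for all $u\ge u_1$.* For $0\le\lambda\le1/2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $I\ge\lambda\Delta-\lambda^2\sigma^2$.

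If $\Delta>\sigma^2$, take $\lambda=1/2$ to obtain $I\ge\Delta/4$. Then $\Phi(u)\ge u\ge\Delta$.

If $\Delta\le\sigma^2$, take $\lambda=\Delta/(2\sigma^2)$ to obtain $I\ge\Delta^2/(4\sigma^2)$. Then $\sigma\sqrt u\ge6\Delta$, and (6) gives $\Phi(u)\ge\Delta$.

*Step 2: large $u$ do not contribute to $\psi$.* Let $u\ge u_1$. By Step 1 and (6), $u\sigma^2\le36\Phi(u)^2$. Also $u\Delta^2\le u\Delta\le\Phi(u)^2$ and $uI\le u^2\le\Phi(u)^2$. Therefore

$$u(2v+I)\le75\,\Phi(u)^2.$$

By (8), $\hat v\le2v+I$ except with probability $e^{-nI}$. On that event, (9) and $75\tau^2\le1$ show that every term with $u\ge u_1$ in the supremum defining $\psi(\hat v)$ is nonpositive. The other terms are at most $\eta(u_1)\hat v$, because $\eta$ is nondecreasing. Hence

$$\max\{0,\psi(\hat v)\}\le\eta(u_1)\hat v.$$

*Step 3: conclusion.* We have $\eta(u_1)\le\tau$, and Step 1 gives $\eta(u_1)\Delta\le\tau u_1=144\tau I$. By Lemma 3,

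$$\mathbb P\big(\hat\Delta\le\eta(u_1)\hat v\big)\le e^{-(1-146\tau)nI}\le e^{-(1-\varepsilon)nI}.$$

Add the exceptional probability from Step 2. ∎

### B.2 The Uniform Guarantee

Fix $u>0$ and write $\eta=\eta(u)$. Fix $g\in\mathcal F$ with $\mathcal E_P(g)>2\Phi(u)/\tau=2u/\eta$, and set $V_i=(\ell_{f^\star}-\ell_g)(X_i,Y_i)$.

If $g$ is returned in step 2, it passes the test against $f^\star$, so $\hat\Delta(g,f^\star)\ge\eta\hat v(g,f^\star)-u/\eta$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we then have

$$\prod_{i=1}^n(1+\eta V_i)\ge e^{-nu}.$$

This product has expectation $(1-\eta\,\mathcal E_P(g))^n\le e^{-2nu}$. Hence $g$ is returned in step 2 with probability at most $e^{-nu}$. A union bound over $g$, together with the uniform rate of $\mathcal A$, gives

$$P^n\big(\mathcal E_P(\hat f)>2\Phi(u)/\tau\big)\le2Me^{-nu}.$$

Apply this at $2u$ and use $\Phi(2u)\le2\Phi(u)$ to get

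$$P^n\big(\mathcal E_P(\hat f)>600\,\Phi(u)/\varepsilon\big)\le2Me^{-2nu}.$$

If $Me^{-nu}\le1$, the right side is at most $Me^{-nu}$, since $M\ge2$. Otherwise the required bound is trivial. This proves part 1.

### B.3 The Universal Guarantees

**Part 3.** Write $I=I(P,\mathcal F)$. We may assume $I>0$, so every $f$ not equivalent to $f^\star$ is suboptimal. For each such $f$, put $I_f=I(\ell_f-\ell_{f^\star})\ge I$.

*Case 1: (6) holds for all such $f$ and all $u\ge144I_f$.* By Lemma 4, except with probability $2Me^{-(1-\varepsilon)nI}$, all these $f$ satisfy

$$\hat\Delta(f^\star,f)>\max\{0,\psi(\hat v(f^\star,f))\}.$$

Then $\hat g$ is equivalent to $f^\star$ and passes the test against them. Against equivalent elements, $\hat\Delta=\hat v=0$ almost surely and $\psi(0)\le0$. So $\hat g$ is returned, and it has zero excess risk.

*Case 2: (6) fails for one such $f$ and some $u\ge144I_f$.* By Lemma 2, $\mathcal A(S)$ has positive excess risk with probability at most $2\sqrt Me^{-36nI}$. By Chernoff's bound, $\hat g$ has positive excess risk with probability at most $Me^{-nI}$. The output is one of these two predictors, so it fails with probability at most $3Me^{-nI}$.

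**Part 2.** Suppose first that (6) fails for some optimal $f^\star$, some $f$, and some $u>0$. Then $\mathcal A$ has a positive exponent by Lemma 2. So does ERM, and hence so does Algorithm 1.

Now suppose that (6) holds for all such triples. The minimizer $\hat g$ is optimal outside an event with positive exponent, and it always satisfies $\hat\Delta(\hat g,f)\ge0$. It therefore suffices to show, for each optimal $f^\star$ and each $f\in\mathcal F$, that

$$\{0\le\hat\Delta(f^\star,f)<\psi(\hat v(f^\star,f))\}$$

has a positive exponent. If $\Delta>0$, this follows from Lemma 4.

If $\Delta=0$, then (6) reads $uv\le16\Phi(u)^2$ for all $u$. By (9), $\psi(\hat v)\le0$ whenever $\hat v\le3v$. The latter fails with probability at most $e^{-nv}$ if $v>0$, by (8), and with probability zero if $v=0$. ∎

## C Proof of Theorem 3

We repeatedly use that

$$P_X(f_j\ne f_k)\ge|\mathcal R_P(f_j)-\mathcal R_P(f_k)|=|a_j-a_k|,\tag{10}$$

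and that $f_j,f_k$ are twins with probability at most $\exp(-nP_X(f_j\ne f_k))$.

### C.1 Two Bounds on the Evidence

**Lemma 5.** *For every $k$ and all real $t,x$,*

$$P^n\big(\exists\text{ a candidate }g:\ \mathcal R_P(g)\ge\mathcal R_P(f_k)+t,\ T_k(g)\ge nx\big)\le\frac2{\pi_k}e^{-n(x+t/40)}.$$

*Proof.* For each $g$ satisfying the risk condition,

$$\mathbb Ee^{T_k(g)}=\frac{w(g)}{\pi_k}\Big(1+\frac{\mathcal R_P(f_k)-\mathcal R_P(g)}{40}\Big)^n\le\frac{w(g)}{\pi_k}e^{-nt/40}.$$

Apply Markov's inequality and sum over $g$. The weights sum to $2$. ∎

**Lemma 6.** *Let $g$ be a candidate, let $r>0$, and let $K'\subseteq K$ satisfy $a_k\ge\max\{r,4\|g-m\|^2\}$ for all $k\in K'$. Then, for every real $u$,*

$$P^n\Big(\inf_{k\in K'}T_k(g)<nu\Big)\le\frac1{w(g)}e^{-n(r/80-u)}.$$

*Proof.* Fix $k\in K'$ and let $W=\ell_{f_k}-\ell_g$. Then $\mathbb EW\ge3a_k/4$. Since $|W|\le2|f_k-g|$ and $\|f_k-g\|\le\frac32\sqrt{a_k}$, we also have $\mathbb EW^2\le9a_k$. The identity $(1+x)^{-1}=1-x+x^2/(1+x)$ gives

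$$\mathbb E\frac1{1+W/40}\le1-\frac{a_k}{40}\Big(\frac34-\frac9{39}\Big)\le1-\frac{a_k}{80}.$$

Hence $\mathbb Ee^{-T_k(g)}\le(\pi_k/w(g))e^{-nr/80}$. Apply Markov's inequality and sum over $k$. ∎

### C.2 The Uniform Guarantee

Take $C=\max\{40,2\beta\}$, and fix an index $k$ attaining the minimum in part 1. Such an index exists because the penalty tends to infinity when $K=\mathbb N$. If $\pi_k<e^{-n}$, the claim is trivial. Otherwise put $t=\frac{40}n\log\frac4{\pi_k\delta}$.

Suppose that step 1 returns $g$ with $\mathcal R_P(g)\ge\mathcal R_P(f_k)+t$. Then $g\ne f_k$, and there are two possibilities.

- If $g$ is not a twin of $f_k$, then $T_k(g)\ge0$. By Lemma 5, this happens with probability at most $\delta/2$.
- If $g=f_j$ is a twin of $f_k$, then $j<k$ by eligibility. By (10) and $k\le1/\pi_k$, this happens with probability at most $ke^{-nt}\le\delta/4$.

Renormalizing the prior in step 2 only increases $\pi_k$. By (3), the predictor defined in that step has risk at most $\mathcal R_P(f_k)+\frac{2\beta}n\log\frac4{\pi_k\delta}$, except with probability $\delta/4$. A union bound proves part 1.

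### C.3 The Universal Guarantees

For $u>0$, let $G_n(u)$ be the event that some eligible candidate has score at least $nu$. On this event, $\hat f$ is an eligible candidate with $T(\hat f)\ge nu$. Define

$$H_n(u)=G_n(u)\cap\{\mathcal E_P(\hat f)>0\},\qquad p=\inf\{P_X(f_j\ne f_k):a_j\ne a_k\}.$$

The exponent of Algorithm 2 is at least

$$\min\big\{\operatorname{ex}_P(G_n(u)^c),\ \operatorname{ex}_P(H_n(u))\big\}.\tag{11}$$

**Lemma 7.** *For every $u>0$, the exponent $\operatorname{ex}_P(H_n(u))$ is positive. Moreover, it is at least $u-\theta/1000$ and at least $\min\{u,p\}$.*

*Proof.* Fix $s\in(0,u)$. If some $f_k$ is optimal, let $J=\{k\}$. Otherwise, choose $J=\{k,k'\}$ with $0<\mathcal E_P(f_{k'})<\mathcal E_P(f_k)\le s$. Let $D_n(x)$ be the event that a candidate with positive excess risk has $T_i(g)\ge nx$ for some $i\in J$. Lemma 5 with $t=-s$ gives

$$\operatorname{ex}_P(D_n(x))\ge x-s.$$

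On $H_n(u)$, the candidate $\hat f$ differs from $f_i$ for some $i\in J$. Thus $H_n(u)\subseteq D_n(u-\theta/1000)$. Letting $s\to0$ gives the bound $u-\theta/1000$.

Next, let $U_n$ be the event that two dictionary elements with different risks and indices at most $\max J$ are twins. There are finitely many such pairs, so $\operatorname{ex}_P(U_n)$ is positive and at least $p$.

We claim that on $H_n(u)\setminus U_n$ there is an $i\in J$ such that $\hat f$ is neither $f_i$ nor a twin of $f_i$. If $J=\{k\}$, then $\hat f$ has larger risk than $f_k$. If it were a twin of $f_k$, eligibility would give it a smaller index, and $U_n$ would occur. If $J=\{k,k'\}$ and the claim failed, then $f_k$ and $f_{k'}$ would be twins, and again $U_n$ would occur.

Therefore $H_n(u)\subseteq U_n\cup D_n(u)$, and

$$\operatorname{ex}_P(H_n(u))\ge\min\{\operatorname{ex}_P(U_n),\,u-s\}>0.$$

The right side is at least $\min\{p,u-s\}$. Let $s\to0$. ∎

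**Lemma 8.** *If $\Gamma>0$, then $\operatorname{ex}_P(G_n(\Gamma/500)^c)\ge\Gamma/1000$.*

*Proof.* Suppose first that $a_j<\Gamma/4$ for some $j$. Then $a_k\ge\Gamma$ for all $k\ne j$. Take $g=f_j$ and $K'=K\setminus\{j\}$. By (10), $g$ is ineligible with probability at most $je^{-3n\Gamma/4}$.

Otherwise $a_k\ge\Gamma/4$ for all $k$. Take $K'=K$ and a fixed $g=h_i$ with $\|h_i-m\|^2\le\Gamma/16$. This candidate is always eligible.

In both cases $T(g)\ge\inf_{k\in K'}T_k(g)$, and Lemma 6 applies with $r=\Gamma/4$. The event $\{T(g)<n\Gamma/500\}$ therefore has exponent at least $\Gamma/320-\Gamma/500\ge\Gamma/1000$. ∎

**Part 2.** We may assume $\Gamma>0$. Take $u=\Gamma/500$ in (11). If $\theta\le\Gamma$, then $u-\theta/1000\ge\Gamma/1000$. If $p\ge\Gamma$, then $\min\{u,p\}=\Gamma/500$. In either case, Lemmas 7 and 8 give the claim.

**Part 3.** By (11) and Lemma 7, it suffices to find $u>0$ with $\operatorname{ex}_P(G_n(u)^c)>0$. If $\Gamma>0$, Lemma 8 provides one.

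Suppose that $\Gamma=0$. Since $m$ is not an accumulation point, there is $r>0$ such that every $a_k$ is either zero or at least $r$. Because $\Gamma=0$, some $a_k$ vanish. Let $j$ be the first such index, and put $K'=\{k:a_k\ge r\}$. By (10), $f_j$ is ineligible with probability at most $je^{-nr}$.

For $k\notin K'\cup\{j\}$, we have $k>j$, and almost surely $f_k$ is a twin of $f_j$. In that case $T_k(f_j)=\log(\pi_j/\pi_k)\ge0$, so the corresponding term in $T(f_j)$ is at least $n\theta/1000$.

Set $u=\min\{\theta/1000,\,r/160\}>0$. Applying Lemma 6 to the remaining terms gives

$$P^n(G_n(u)^c)\le je^{-nr}+\pi_j^{-1}e^{-nr/160}.$$

This has a positive exponent, which completes the proof. ∎
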